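# The number of min-sum problems needed to approximate an Ordered Weighted Average

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fair combinatorial optimization replaces a sum of $n$ costs by their Ordered Weighted Average (OWA) with nonincreasing weights. We ask how many calls to a solver of the min-sum problem are needed to approximate the fair problem. Suppose that each cost is that of one selected element, as in OWA TSP and OWA assignment. For every weight vector we define an easily computed integer $\kappa(\varepsilon)$. We prove that $2^{\Theta(\kappa(\varepsilon))}$ calls to an exact solver are necessary and sufficient for ratio $1+\varepsilon$, up to factors polynomial in $n/\varepsilon$ and a constant rescaling of $\varepsilon$. For fixed small $\varepsilon$, the worst weights need $n^{\Theta(1/\sqrt{\varepsilon})}$ calls. Under Gap-ETH, this exponent is optimal among all algorithms, even for shortest path and assignment. The construction also gives an approximate linearization that nearly preserves the integrality gap of the min-sum problem. For general cost matrices, polynomially many calls guarantee essentially no more than one call. Finally, the maximization version of OWA assignment, with weights $2^{-k}$ and binary-encoded utilities, is NP-hard to approximate within $n^{1-\gamma}$ for every $\gamma>0$.**

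***Index Terms*—Fair Optimization, Ordered Weighted Averaging, Linearization, Approximation Scheme, Oracle Complexity**

## I. Introduction

In fair combinatorial optimization, a solution is evaluated through a cost vector $(v_1,\dots,v_n)$ that should be both small and balanced. The Ordered Weighted Average (OWA) captures both aims by giving larger weights to larger components. In the OWA Traveling Salesman Problem (TSP), for instance, the components are the edge costs of a tour, and the most expensive edge counts the most.

Good solvers often exist for the underlying min-sum problem, and one would like to reuse them. Vo, Baiou, Nguyen and Weng [16] examine three ways of doing so. The first is to linearize the objective, using O-MIP [13] or C-MIP [6]; they show that the two have equivalent relaxations. The second is to keep the min-sum optimum, which is within a factor $\rho=nw_1/\sum_k w_k$ of the fair optimum (see also [9]). The third is a primal-dual heuristic, going back to [12], that calls the solver repeatedly with modified costs. They leave guarantees for such heuristics as future work. This raises the question studied here: *what can be guaranteed by calling a min-sum solver with modified costs, and how many calls does it take?*

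Part of the answer is known when each component is the cost of one element. The sum of the $k$ largest costs can be minimized by enumerating one threshold [2], [15]. Lesca, Minoux and Perny [10] prove that fair OWA assignment is NP-hard and solve it in polynomial time for restricted weights. Byrka, Sornat and Spoerhase [4] and Chakrabarty and Swamy [5] round weights and thresholds geometrically. An approximation scheme with an exponent of order $1/\varepsilon$ is implicit in their technique, so we do not claim the existence of a scheme as new. To our knowledge, no matching lower bound was known, and neither was the dependence on the weights.

The contributions of this paper are:

1) For one element per component and every weight vector, we give upper and lower bounds on the number of calls (Theorems 1 and 2). They match up to constants in the exponent, polynomial factors and a constant rescaling of $\varepsilon$. The worst case is $n^{\Theta(1/\sqrt\varepsilon)}$. The upper bound also gives a linearization.
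2) Under Gap-ETH, the same quantity bounds from below the running time of any algorithm for OWA shortest path and OWA assignment, for every efficiently computable weight sequence (Theorem 3).
3) For general cost matrices, the ratio $\rho$ of a single call is optimal among algorithms making polynomially many calls (Theorem 4).
4) Maximization has an approximation scheme when $w_1/w_n$ is polynomially bounded and the solver is exact. For geometric weights, it is NP-hard to approximate within $n^{1-\gamma}$ even for assignment (Theorem 5).

Section II gives the definitions. Section III presents the algorithm and the linearization, and Section IV the lower bounds. Section V treats maximization, and Section VI concludes.

## II. Models

We write $[n]=\{1,\dots,n\}$, assume $n\ge2$, and take $\log$ in base 2. A *weight vector* $\boldsymbol w$ satisfies $w_1\ge\dots\ge w_n\ge0$ and $w_1>0$. Put $W(k)=w_1+\dots+w_k$ and $\rho=nw_1/W(n)$. All data are rational.

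### A. OWA-combinatorial optimization

Let $\theta_1(\boldsymbol v)\ge\dots\ge\theta_n(\boldsymbol v)$ be the sorted components of $\boldsymbol v$, and let $\mathrm{OWA}(\boldsymbol v)=\sum_k w_k\theta_k(\boldsymbol v)$. Let $X$ be a nonempty family of subsets of a finite set $E$, identified with their incidence vectors. For a nonnegative matrix $\boldsymbol C$, the problem is

$$(Fair\text{-}\mathcal P)\qquad OPT=\min\{\mathrm{OWA}(\boldsymbol{Cx}):\boldsymbol x\in X\}.$$

In the *elementwise* problem, each $e\in E$ has a cost $c_e\ge0$ and each $S\in X$ has at most $n$ elements. The vector of $S$ lists the costs of its elements, padded with zeros. OWA TSP, OWA assignment and OWA shortest path are of this kind. Problems are elementwise everywhere except in Section IV-C. With $N_S(t)=|\{e\in S:c_e>t\}|$, we have

$$\mathrm{OWA}(S)=\int_0^\infty W(N_S(t))\,dt. \tag{1}$$

A *call* submits a cost vector on $E$ and receives a member of $X$ of minimum total cost. An *$r$-approximate solver* returns a member within a factor $r$ of the minimum, for every nonnegative cost vector. A *black-box algorithm* knows $E$, the costs and the weights, but accesses $X$ only through calls. It must work however the solver breaks ties. Our lower bounds allow randomization, adaptivity and cost vectors of any sign.

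*Example 1:* The existing methods can lose a factor of about $\rho$ on elementwise problems. The relaxations of O-MIP and C-MIP minimize $\mathrm{OWA}(\boldsymbol{Cx})$ over fractional $\boldsymbol x$. Take an assignment problem in which one object costs 1 to every agent and all others cost 0. Then $OPT=w_1$, while the uniform fractional assignment has value $W(n)/n$.

Next, let the feasible vectors be $(1,\dots,1)$ and the $n$ vectors with a single nonzero entry equal to $n-1$. The heuristic of [12], [16] minimizes sums $\sum_i y_iv_i$ with $\boldsymbol y\ge0$ and $\boldsymbol y\ne0$, so it never finds $(1,\dots,1)$.

### B. The bending number

An *interval* is a range $I=[a,b]$ with integer ends $0\le a<b\le n$ and integer half-length $h=(b-a)/2$. Its *gap* and *bend* are

$$g(I)=2W(a+h)-W(a)-W(b)=\sum_{k=a+1}^{a+h}(w_k-w_{k+h}),\qquad \delta(I)=\frac{g(I)}{W(b)}.$$

We have $0\le g(I)\le W(b)-W(a)$, so $\delta(I)\in[0,1]$. Intervals are *non-overlapping* if their interiors are disjoint. The *bending number* of $\boldsymbol w$ is

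$$\kappa(\varepsilon)=\max_{\mathcal I}\ \sum_{I\in\mathcal I}\left\lfloor\log\frac{2\delta(I)}{\varepsilon}\right\rfloor, \tag{2}$$

where $\mathcal I$ ranges over families of non-overlapping intervals of bend at least $\varepsilon$. Every term is at least 1, and the empty sum is 0. Computing (2) is a weighted interval scheduling problem, so it takes polynomial time.

We also need a parameter that affects only polynomial factors. Let $k_0$ be the largest $k\in[n]$ with $w_1k\le(1+\varepsilon)W(k)$. By concavity, this inequality holds for all $k\le k_0$. Put $\Lambda(\varepsilon)=W(n)/W(k_0)$, so that $1\le\Lambda(\varepsilon)\le n/k_0\le n$.

## III. A Reweighting Algorithm

The algorithm modifies costs according to their size. A *surrogate* is a function

$$\Phi(S)=\beta+\sum_{e\in S}f(c_e),\qquad \beta\ge0,\quad f\ge0,$$

such that $\Phi(S)\ge\mathrm{OWA}(S)$ whenever $|S|\le n$. Minimizing a surrogate takes one call.

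*Theorem 1:* Let $0<\varepsilon\le1/2$ and $\varepsilon'=\varepsilon/140$. For every weight vector and every elementwise problem with an $r$-approximate solver, Algorithm 1 returns a solution of value at most $(1+\varepsilon)r\cdot OPT$. It makes at most

$$\log(2r\rho)\cdot\big(\Lambda(\varepsilon')/\varepsilon\big)^{O(1)}\cdot2^{O(\kappa(\varepsilon'))}$$

calls and spends polynomial time per call. The implied constants are absolute.

**Algorithm 1**

1. Call the solver with costs $\boldsymbol c$ to get $S_0$. If $\mathrm{OWA}(S_0)=0$, return $S_0$.
2. For $i=0,\dots,\lfloor\log(r\rho)\rfloor$, build the list of surrogates of Lemma 3, with accuracy $\varepsilon'$ and $V=2^{-i}\mathrm{OWA}(S_0)$.
3. For each surrogate, call the solver with costs $f(c_e)$.
4. Return the solution of least OWA value found.

### A. A short list of surrogates

The proof uses three lemmas. For $k\in[n]$, the *tangent* $\ell_k(N)=W(k)+w_k(N-k)$ is at least $W$ on $\{0,\dots,n\}$, with equality at $k-1$ and $k$. Its slope and intercept are nonnegative. Let $G(a,b)$ be the largest gap of an interval contained in $[a,b]$, or 0 if there is none.

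*Lemma 1:* Let $0\le a\le b\le n$ be integers and $k=\max\{1,\lceil(a+b)/2\rceil\}$. Then $\ell_k(N)-W(N)\le G(a,b)$ for all integers $N\in[a,b]$.

*Proof:* The function $\varphi=\ell_k-W$ is nonnegative and vanishes at $k-1$ and $k$. If $N>k$, the interval $[2k-N,N]$ lies in $[a,b]$, and its gap is $\varphi(2k-N)+\varphi(N)\ge\varphi(N)$. If $N<k-1$, use $[N,2(k-1)-N]$ in the same way. ∎

In the next two lemmas, $0<\varepsilon\le1/8$, and we write

$$\kappa=\kappa(\varepsilon),\qquad\Lambda=\Lambda(\varepsilon),\qquad s=\lceil\log(\Lambda/\varepsilon)\rceil,\qquad K=\kappa+s+1.$$

A tilde marks quantities that belong to the weight vector $\tilde{\boldsymbol w}$.

*Lemma 2:* One can compute a weight vector $\tilde{\boldsymbol w}$ with at most $2K$ distinct entries such that $W\le\tilde W\le(1+2\varepsilon)W$ and $\tilde\kappa(8\varepsilon)\le\kappa$.

*Proof:* Going from left to right, cut $\{k_0,\dots,n\}$ into maximal segments $\{a,\dots,b\}$ such that $W(b)\le2W(a)$ and $[a,b]$ contains no interval of bend at least $\varepsilon$. For every segment but the last, $[a,b+1]$ violates one of these two conditions. The ranges $[a,b+1]$ do not overlap, so there are at most $1+\log\Lambda+\kappa$ segments.

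On each segment, Lemma 1 gives a tangent whose error at $N$ is at most $\varepsilon W(b)\le2\varepsilon W(N)$. On $\{0,\dots,k_0\}$, the tangent $\ell_1(N)=w_1N$ has error at most $\varepsilon W(N)$. Let $\tilde W$ be the minimum of these at most $K$ tangents, and put $\tilde w_k=\tilde W(k)-\tilde W(k-1)$. Then $\tilde W$ is concave and nondecreasing, and $W\le\tilde W\le(1+2\varepsilon)W$. Each $\tilde w_k$ is the slope of a chosen tangent unless $(k-1,k)$ contains a breakpoint. Hence there are at most $2K$ distinct entries.

Finally, $\tilde g(I)\le g(I)+4\varepsilon W(b)$, so $\tilde\delta(I)\le\delta(I)+4\varepsilon$. If $\tilde\delta(I)\ge8\varepsilon$, it follows that $\delta(I)\ge\tilde\delta(I)/8$. Comparing the sums in (2) term by term gives $\tilde\kappa(8\varepsilon)\le\kappa$. ∎

The main step is to subdivide the cost axis adaptively, a device borrowed from Birman and Solomjak [3]. The number of subdivisions turns out to be controlled by (2).

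*Lemma 3:* Given $V>0$, one can list $2^{O(K)}$ surrogates with the following property. For every $S$ with $|S|\le n$ and $\mathrm{OWA}(S)\le V$, some listed $\Phi$ satisfies $\Phi(S)\le\mathrm{OWA}(S)+70\varepsilon V$.

*Proof:* *1) The list.* Put $T=V/W(k_0)$. Choose a partition of $[0,T)$ into at most $65K$ half-open cells, obtained by repeated halving. Assign a tangent of $\tilde W$ to each cell, with slopes nondecreasing from left to right. Assign the line $w_1N$ to $[T,\infty)$. If $\ell^t$ denotes the line assigned at $t$, define

$$\Phi(S)=\int_0^\infty\ell^t(N_S(t))\,dt.$$

By (1), $\Phi\ge\mathrm{OWA}$. Moreover, $\Phi$ has the form of a surrogate: $\beta$ is the integral of the intercepts over $[0,T)$, and $f(c)$ is the integral of the slopes over $[0,c)$.

Partitions correspond to binary trees, so there are at most $4^{65K}$ of them. Since $\tilde W$ has at most $2K$ distinct tangents, each partition has at most $2^{67K}$ monotone assignments. We list all of these surrogates.

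*2) A partition adapted to $S$.* Write $N=N_S$ and $\eta=\varepsilon V/K$. Start with the *bottom cell* $[0,2^{-s}T)$ and the cells $[2^{-i}T,2^{1-i}T)$ for $i\in[s]$. The bottom cell is never halved. Every other cell $Q=[t,t+\lambda)$ satisfies $\lambda\le t$, and halving preserves this.

The *range* of $Q$ is $[N(t+\lambda),N(t)]$, and its *mass* is $\mu(Q)=\lambda\tilde W(N(t))$. Disjoint cells have non-overlapping ranges. Each half of $Q$ has mass at most $\mu(Q)/2$. Keep halving any non-bottom cell for which

$$\lambda\,\tilde G\big(N(t+\lambda),N(t)\big)>\eta.$$

The range of a halved cell $Q$ contains an interval $I(Q)$ with

$$\tilde\delta(I(Q))>\eta/\mu(Q). \tag{3}$$

In particular $\mu(Q)>\eta$, so the process stops.

*3) Counting the halvings.* Call a halved cell *heavy* if $\mu(Q)>V/(8K)$, and *light* otherwise.

Every $u\in Q$ satisfies $u/2<t$, so $\mu(Q)\le\int_Q\tilde W(N(u/2))\,du$. Pairwise disjoint non-bottom cells therefore have total mass at most $2(1+2\varepsilon)V\le4V$. For $i\ge0$, consider the cells with $2^i<8K\mu(Q)/V\le2^{i+1}$. None of them contains another, so they are disjoint, and there are at most $32K/2^i$ of them. Thus at most $64K$ cells are heavy.

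Every light cell contains an inclusion-minimal halved cell $Q$, which is also light. By (3),

$$1\le\frac{V}{8K\mu(Q)}<\frac{\tilde\delta(I(Q))}{8\varepsilon}.$$

Mass at least doubles from a cell to its parent. Hence at most $\lfloor\log(2\tilde\delta(I(Q))/(8\varepsilon))\rfloor$ light cells contain $Q$, counting $Q$ itself. The minimal cells are disjoint, so their intervals $I(Q)$ do not overlap. By (2) and Lemma 2, there are at most $\tilde\kappa(8\varepsilon)\le\kappa$ light cells.

The final partition therefore has at most $s+1+64K+\kappa=65K$ cells.

*4) The error.* Give each cell, including the bottom one, the tangent of $\tilde W$ that Lemma 1 associates with its range. The indices of these tangents do not increase from left to right, so the resulting $\Phi$ is on the list.

On each non-bottom cell, the integral of $\ell^t(N)-\tilde W(N)$ is at most $\eta$. On the bottom cell it is at most $2^{-s}T\,\tilde W(n)\le2\varepsilon V$. For $t\ge T$ we have $N(t)<k_0$, since otherwise $\mathrm{OWA}(S)>T\,W(k_0)=V$. Thus $w_1N(t)\le(1+\varepsilon)W(N(t))$ for $t\ge T$. Altogether,

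$$\Phi(S)\le(1+2\varepsilon)\mathrm{OWA}(S)+67\varepsilon V\le\mathrm{OWA}(S)+70\varepsilon V.\qquad∎$$

*Proof of Theorem 1:* Let $c(S)$ be the total cost of $S$. Then $c(S)W(n)/n\le\mathrm{OWA}(S)\le w_1c(S)$, so $OPT\le\mathrm{OWA}(S_0)\le r\rho\cdot OPT$. One of the values $V$ therefore lies in $[OPT,2OPT]$. For this $V$ and an optimal $S^*$, Lemma 3 gives a surrogate with $\Phi(S^*)\le(1+140\varepsilon')OPT$. Since $\beta\ge0$, the corresponding call returns a set $S$ with

$$\mathrm{OWA}(S)\le\Phi(S)\le r\,\Phi(S^*)\le(1+\varepsilon)r\cdot OPT.$$

The number of calls follows from the definition of $K$. ∎

The solver must accept the modified costs. For TSP, these need not satisfy the triangle inequality even if the original costs do.

### B. The resulting linearization

Let $X=\{\boldsymbol x\in\{0,1\}^E:\boldsymbol{Ax}\le\boldsymbol b\}$, and let $(\beta_j,f_j)$ be the surrogates generated by Algorithm 1. The disjunctive construction of Balas [1] gives

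$$\begin{aligned}\min\ &\sum_j\Big(\beta_jz_j+\sum_{e\in E}f_j(c_e)x^j_e\Big)\\ \text{s.t. }&\boldsymbol{Ax}^j\le z_j\boldsymbol b,\quad 0\le x^j_e\le z_j\quad\forall j,e,\\ &\textstyle\sum_jz_j=1,\qquad \boldsymbol x^j,\ z_j\text{ binary}.\end{aligned}\tag{4}$$

*Corollary 1:* The optimum of (4) lies in $[OPT,(1+\varepsilon)OPT]$, and at an optimum $\sum_j\boldsymbol x^j$ is a $(1+\varepsilon)$-approximate solution. If the min-sum relaxation has integrality gap at most $r$ for all nonnegative costs, then the relaxation of (4) has value at least $OPT/r$.

*Proof:* The optimum of (4) is $\min_j\min_{S\in X}\Phi_j(S)$, which gives the first claim. In the relaxation, $\boldsymbol x^j/z_j$ is a fractional min-sum solution whenever $z_j>0$. The $j$th term is therefore at least $z_j\min_{S\in X}\Phi_j(S)/r\ge z_jOPT/r$. ∎

### C. The bending number of typical weights

Let $\boldsymbol w^*$ be the sequence with $w^*_{4^j}=2^{-j}$ for $j\ge0$ that is linear between consecutive powers of 4. It behaves like $k^{-1/2}$.

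*Proposition 1:*

(a) Every weight vector has $\kappa(\varepsilon)=O(\log n/\sqrt\varepsilon)$.

(b) For $\boldsymbol w^*$, sufficiently small $\varepsilon$ and $n\ge n_0(\varepsilon)$, we have $\kappa(\varepsilon)=\Omega(\log n/\sqrt\varepsilon)$.

(c) For $w_k=(n-k+1)/n$ and for $w_k=1/k^2$, we have $\kappa(\varepsilon)=O(1/\sqrt\varepsilon)$.

(d) For $w_k=1/k$ and $n\ge4$, we have $\kappa(\varepsilon)=O(\log\log n/\varepsilon)$.

*Proof:* Let $p(\delta)$ be the largest number of non-overlapping intervals of bend at least $\delta$. Then $p(\varepsilon)\le\kappa(\varepsilon)\le\sum_{j\ge0}p(2^j\varepsilon)$. It thus suffices to prove the bounds for $p(\delta)$ with $\delta\le1$. Put $A=a+1$, and note that

$$g(I)\le(b-A)(w_A-w_b).\tag{5}$$

(a) If $\delta<n^{-2}$, then $p(\delta)\le n\le\delta^{-1/2}$, so assume $\delta\ge n^{-2}$. By (5) and $W(b)\ge Aw_A$, an interval of bend at least $\delta$ satisfies $b\ge(1+\sqrt\delta)A$ or $w_b\le(1-\sqrt\delta)w_A$. It also satisfies $w_A\ge\delta w_1/n\ge w_1/n^3$. Among non-overlapping intervals, each alternative therefore occurs $O(\log n/\sqrt\delta)$ times.

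(b) An interval of half-length $h$ inside $[4^j,4^{j+1}]$ has gap $h^2\,8^{-j}/6$, and $W(b)\le6\cdot2^j$. Its bend is at least $\delta$ for $h=\lceil6\sqrt\delta\,4^j\rceil$. For small $\delta$ and large $j$, the block holds $\Omega(1/\sqrt\delta)$ such intervals without overlap.

(c) For linear weights, $g(I)=h^2/n$ and $W(b)\ge b/2$. So $\delta(I)\le2(\sqrt b-\sqrt a)^2/n$, and summing square roots gives $p(\delta)\le\sqrt{2/\delta}$.

For $w_k=1/k^2$, we have $g(I)\le2(b-A)^2/A^3$ by (5), and also $g(I)\le2/A$. Use the first bound when $b\le2A$ and the second otherwise. Since $W(b)\ge1$, we get $\delta(I)\le64(A^{-1/2}-b^{-1/2})^2$, so $p(\delta)\le8/\sqrt\delta$.

(d) A bend of at least $\delta$ forces $W(a)\le(1-\delta)W(b)$. Thus $p(\delta)\le1+\delta^{-1}\ln W(n)$, and $W(n)\le1+\ln n$. ∎

*Remark 1:* With an exact solver, $n^{O(1/\sqrt\varepsilon)}$ calls always suffice. The three weight families considered in [16] need far fewer:

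1) $w_k=(n-k+1)/n$: $2^{O(1/\sqrt\varepsilon)}$ calls, independently of $n$, since $\rho<2$ and $k_0\ge\varepsilon n$.
2) $w_k=1/k$: $(\log n)^{O(1/\varepsilon)}$ calls for $n\ge4$, since $\Lambda\le1+\ln n$.
3) $w_k=1/k^2$: $2^{O(1/\sqrt\varepsilon)}\log n$ calls, since $\Lambda<2$.

## IV. Lower Bounds

### A. Black-box algorithms

*Theorem 2:* Fix any weight vector and $0<\varepsilon\le1/2$. Suppose that a black-box algorithm with an exact solver achieves ratio $1+\varepsilon$, with probability at least $1/2$, on all elementwise problems with $|E|\le2n/\varepsilon$. Then its worst-case number of calls is at least

$$\frac{\varepsilon}{4}\,2^{\kappa(200\varepsilon)/2}-1.$$

We need two lemmas. The first hides a good solution among bad ones. It is similar in spirit to the hiding sets of Kaibel and Weltge [8].

*Lemma 4:* Let $\mathcal H$ and $\mathcal D\ne\emptyset$ be disjoint families of sets, and let $k\ge2$. Suppose that the sum of the incidence vectors of any $k$ distinct members of $\mathcal H$ is also a sum of $k$ incidence vectors of members of $\mathcal D$. Suppose that, for every $H\in\mathcal H$, a black-box algorithm outputs $H$ with probability at least $1/2$ when $X=\mathcal D\cup\{H\}$. Then its worst-case number of calls is at least $(|\mathcal H|/2-1)/(k-1)$.

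*Proof:* Let the solver return the first cheapest member of $\mathcal D$ in a fixed order, unless $H$ is strictly cheaper. By averaging, at most $k-1$ members of $\mathcal H$ are strictly cheaper than all of $\mathcal D$ for any one cost vector.

Let the algorithm make at most $q$ calls. Fix its random choices and answer every call from $\mathcal D$. For all but $q(k-1)$ choices of $H$, this is also its run on $\mathcal D\cup\{H\}$, and the run has only one output. For a uniformly random $H$, the success probability is thus at most $(q(k-1)+1)/|\mathcal H|$. ∎

The second lemma shows that an interval with positive gap can test two numbers for equality. Take non-overlapping intervals $I_i=[a_i,b_i]$, $i\in[d]$, with half-lengths $h_i$. Number them so that $a_i\ge b_{i+1}$, and put $b_{d+1}=0$. Choose *widths* $\Delta_i>0$, and let $t_i=\Delta_1+\dots+\Delta_i$ with $t_0=0$. For $\boldsymbol y,\boldsymbol y'\in[0,1]^d$, let $\boldsymbol v(\boldsymbol y,\boldsymbol y')$ contain, for each $i$:

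- $h_i$ *left* components equal to $t_{i-1}+\Delta_iy_i$;
- $h_i$ *right* components equal to $t_{i-1}+\Delta_iy'_i$;
- $a_i-b_{i+1}$ *fixed* components equal to $t_i$.

This makes $b_1\le n$ components. Any others are zero.

*Lemma 5:* The OWA value of $\boldsymbol v(\boldsymbol y,\boldsymbol y')$ is

$$\sum_{i\in[d]}\Delta_i\left(W(a_i)+\big(W(b_i)-W(a_i)\big)\frac{y_i+y_i'}{2}+\frac{g(I_i)}{2}\,|y_i-y'_i|\right),\tag{6}$$

and the $i$th term is at most $\Delta_iW(b_i)$.

*Proof:* On $[t_{i-1},t_i)$, the number of components exceeding $t$ takes the values $b_i$, $a_i+h_i$ and $a_i$ in turn. It does so on fractions $\min(y_i,y_i')$, $|y_i-y_i'|$ and $1-\max(y_i,y_i')$ of this window. Substitute into (1). ∎

*Proof of Theorem 2:* We may assume that the stated bound is positive. Put $\bar\varepsilon=200\varepsilon$ and $\kappa=\kappa(\bar\varepsilon)$. Take intervals $I_1,\dots,I_d$ attaining (2), with terms $j_1,\dots,j_d$. Then $d\le\kappa$ and $\delta(I_i)\ge2^{j_i-1}\bar\varepsilon$. Set $\Delta_i=1/(dW(b_i))$, so that (6) is at most 1.

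Consider the $2^\kappa$ integer words $\boldsymbol z$ with $0\le z_i<2^{j_i}$, and put $y_i=2^{-j_i}z_i$. Let $E$ have one element for each component and each value that this component can take. Then $|E|\le2n/\varepsilon$. Let $S(\boldsymbol z,\boldsymbol z')$ be the set that represents $\boldsymbol v(\boldsymbol y,\boldsymbol y')$, and let $F(\boldsymbol z,\boldsymbol z')$ be its value. As incidence vectors,

$$S(\boldsymbol z,\boldsymbol z)+S(\boldsymbol z',\boldsymbol z')=S(\boldsymbol z,\boldsymbol z')+S(\boldsymbol z',\boldsymbol z).\tag{7}$$

By (6),

$$F(\boldsymbol z,\boldsymbol z')\ge\frac{F(\boldsymbol z,\boldsymbol z)+F(\boldsymbol z',\boldsymbol z')}{2}+\frac{\bar\varepsilon}{4d}\|\boldsymbol z-\boldsymbol z'\|_1.\tag{8}$$

The number of vectors in $\mathbb Z^d$ with $\ell_1$-norm at most $d/16$ is at most

$$16^{d/16}\sum_{\boldsymbol z\in\mathbb Z^d}16^{-\|\boldsymbol z\|_1}=2^{d/4}(17/15)^d\le2^{d/2}.$$

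A greedy choice therefore gives at least $2^{\kappa/2}$ words at pairwise distance more than $d/16$. By the pigeonhole principle, a subset $Y$ of at least $\varepsilon2^{\kappa/2}/2$ of these words has all values $F(\boldsymbol z,\boldsymbol z)$ in one range $[u,u+\varepsilon]$.

Let $\mathcal H$ consist of the sets $S(\boldsymbol z,\boldsymbol z)$ with $\boldsymbol z\in Y$. Let $\mathcal D$ consist of the sets $S(\boldsymbol z,\boldsymbol z')$ with distinct $\boldsymbol z,\boldsymbol z'\in Y$. By (8), members of $\mathcal D$ have value more than $u+3\varepsilon$. For $H\in\mathcal H$, we have $(1+\varepsilon)\mathrm{OWA}(H)\le u+2\varepsilon$. So $H$ is the only acceptable output on $\mathcal D\cup\{H\}$. By (7), Lemma 4 applies with $k=2$. ∎

Together with Theorem 1 and Proposition 1, this shows that the worst-case number of calls is $n^{\Theta(1/\sqrt\varepsilon)}$ for fixed small $\varepsilon$ and large $n$.

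### B. Shortest path and assignment

An algorithm could also exploit the structure of a particular problem. We show that this does not help for two basic problems, assuming the Gap Exponential Time Hypothesis (Gap-ETH) [7], [11].

We use the hypothesis in the following form. There are constants $\xi,\zeta>0$ and $B$ such that no algorithm decides the following in time $O(2^{\xi M})$. The input is a 3-CNF formula with $M$ clauses, in which each variable occurs at most $B$ times. The task is to tell whether it is satisfiable or every assignment violates at least $\zeta M$ clauses. Bounding the occurrences is no restriction, by the linear-size reduction of [14].

Fix an infinite nonincreasing weight sequence whose first $n$ terms are computable in time polynomial in $n$. Let $\kappa_n$ be the bending number of these $n$ terms, and put

$$\alpha(\varepsilon)=\liminf_{n\to\infty}\frac{\kappa_n(\varepsilon)}{\log n}.$$

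This is finite by Proposition 1.

*Theorem 3:* Assume Gap-ETH. For every such sequence there is a constant $\Gamma$ with the following property. For every fixed rational $\varepsilon>0$ with $\alpha(\Gamma\varepsilon)\ge\Gamma$, neither OWA shortest path nor OWA assignment can be approximated within $1+\varepsilon$ in time $O(\sigma^{\alpha(\Gamma\varepsilon)/\Gamma})$, where $\sigma$ is the input size.

For $\boldsymbol w^*$, this gives the exponent $\Omega(1/\sqrt\varepsilon)$. More generally, when the limits exist, Theorem 1 achieves the exponent $O(1+\alpha(\varepsilon/140))$.

*Proof:* Put $\bar\varepsilon=\Gamma\varepsilon$, $\alpha=\alpha(\bar\varepsilon)$ and $J=\log(2/\bar\varepsilon)$. Given a formula with $M$ clauses, let $L=\lceil8M/\alpha\rceil$ and $n=2^L$. For large $M$ we have $\kappa_n(\bar\varepsilon)\ge7M$.

*1) Groups and checks.* Divide the clauses into $R\le\alpha/8+1$ groups of at most $L$ clauses. An *option* for a group is an assignment of its variables that satisfies its clauses. A group has at most $n^3$ options. If some group has none, the formula is unsatisfiable and we stop.

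Give each variable a home group in which it occurs. For every other group in which it occurs, create a *check* that the two groups agree on it. There are at most $3M$ checks. If the formula is satisfiable, some choice of options passes them all. If every assignment violates at least $\zeta M$ clauses, every choice fails at least $\zeta M/B$ checks. Indeed, the home values form an assignment, and each failed check accounts for at most $B$ of its violated clauses.

*2) Tests.* Take a family attaining $\kappa_n(\bar\varepsilon)$. Sort it by decreasing term in (2) and pair consecutive intervals. The *capacity* of a pair is the smaller of its two terms. All terms are at most $J$, so the total capacity is at least $(7M-J)/2$. For large $M$, this exceeds $3M+R^2J$.

We can therefore divide the checks between each two groups into *tests*, so that each test has its own pair of intervals and its number $j$ of checks is at most the capacity of that pair. Less than $J$ capacity is wasted per pair of groups. Unused intervals are discarded.

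In a test, each of the two groups reads its $j$ bits as a multiple of $2^{-j}$ in $[0,1)$. Call these numbers $y$ and $y'$. Let the intervals of the test be $I=[a,b]$ and $I'=[a',b']$. In the construction of Lemma 5, use the positions $(y,y')$ for $I$ and $(1-y,1-y')$ for $I'$. Choose their widths so that

$$\Delta\big(W(b)-W(a)\big)=\Delta'\big(W(b')-W(a')\big),\qquad\Delta W(b)+\Delta'W(b')=j.$$

This is possible because a positive gap forces $W(b)>W(a)$. The linear terms in (6) cancel. The test thus contributes a constant of at most $j$, plus

$$\tfrac12|y-y'|\big(\Delta g(I)+\Delta'g(I')\big).$$

Both bends are at least $2^{j-1}\bar\varepsilon$, so this term is at least $j\bar\varepsilon/4$ when $y\ne y'$.

Let $Z\le3M$ be the sum of the constants. In the satisfiable case the optimum is $Z$. In the other case it is at least $Z+\bar\varepsilon\zeta M/(4B)$. For $\Gamma>12B/\zeta$, a $(1+\varepsilon)$-approximation tells the two cases apart.

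*3) The graph.* Represent each option by a directed path whose arc costs are the components it determines, followed by two arcs of cost zero. Put the options of each group in parallel. Put the groups in series, together with one path carrying the fixed components. Zero costs do not affect the OWA value, so this is the required shortest path instance.

For assignment, take the vertices other than the sink as agents and the vertices other than the source as objects. Arcs keep their costs, a vertex can be matched to itself at cost zero, and all other pairs have a prohibitive cost. Since the graph is acyclic, the assignments avoiding prohibitive pairs correspond to the source-sink paths.

Both instances are built in time $O(n^{e_0})$, where $e_0$ depends only on the weight sequence. The supposed algorithm would then decide the formula in time $O(n^{e_0\alpha/\Gamma})=O(2^{8e_0M/\Gamma})$. This contradicts Gap-ETH once $\Gamma>8e_0/\xi$. ∎

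### C. General cost matrices

For general $\boldsymbol C$, one exact call gives the ratio $\rho$ [9], [16]. The next theorem shows that the elementwise assumption in Theorem 1 cannot be dropped.

*Theorem 4:* Fix any weight vector, $\gamma\in(0,1)$ and a prime $q\ge n$. Suppose that a black-box algorithm achieves ratio $(1-\gamma)\rho$, with probability at least $1/2$, on all instances with $|E|=nq^2$ and a 0/1 matrix $\boldsymbol C$. Then its worst-case number of calls is at least $(q^{\gamma q/n}/2-1)/n$.

*Proof:* Let $E$ consist of $n$ blocks, each a copy of $\mathbb F_q^2$, and let $v_i$ count the chosen elements in block $i$. For each polynomial over $\mathbb F_q$ of degree at most $\gamma q/n$, put into $\mathcal H$ the set consisting of its graph in every block. Then $|\mathcal H|\ge q^{\gamma q/n}$, and every member has value $qW(n)$.

Let $\mathcal D$ consist of all sets with more than $(1-\gamma)nq$ elements in some block. Their values exceed $(1-\gamma)\rho\cdot qW(n)$. We may assume $(1-\gamma)\rho\ge1$. Then the two families are disjoint, and $H$ is the only acceptable output on $\mathcal D\cup\{H\}$.

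Take $n$ distinct members of $\mathcal H$. Any two share at most $\gamma q/n$ elements per block, so their union has more than $(1-\gamma)nq$ elements in each block. Redistribute their elements among sets $D_1,\dots,D_n$ as follows. An element of block $i$ that occurs $k\ge1$ times goes into $D_i$ and into $k-1$ of the other sets. The sum of the incidence vectors is unchanged, and every $D_i$ is in $\mathcal D$. Lemma 4 now applies with $k=n$. ∎

## V. The Maximization Version

Here the components are utilities, and the goal is to maximize $\sum_kw_k\theta_{n-k+1}(\boldsymbol v)$. The largest weight now goes to the smallest utility. This is the setting of [10] and of the network example in [16]. Put $u_k=w_{n-k+1}$ and $U(k)=u_1+\dots+u_k$. The objective is $\int_0^\infty U(N_S(t))\,dt$, and $U$ is convex.

*Proposition 2:* Let $w_n>0$ and $0<\varepsilon\le1/2$. Every elementwise maximization problem can be approximated within $1-\varepsilon$ by $(nw_1/w_n)^{O(1/\sqrt\varepsilon)}$ calls to an exact max-sum solver.

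*Proof:* Apply Section III-A to $U$, with gap $U(a)+U(b)-2U(a+h)$, with $k_0=1$, and with $\Lambda=U(n)/u_1$. Tangents now lie below $U$, and Lemma 1 holds for $\varphi=U-\ell_k$.

In Lemma 2, take the maximum of the tangents, so that $(1-2\varepsilon)U\le\tilde U\le U$. Then $\tilde\delta\le(\delta+4\varepsilon)/(1-2\varepsilon)$. For $\varepsilon\le1/8$, the condition $\tilde\delta\ge8\varepsilon$ still implies $\delta\ge\tilde\delta/8$.

In Lemma 3, the slopes are now nonincreasing from left to right, and the counting is unchanged. The listed functions are lower bounds on the objective, and one of them is within $70\varepsilon V$ of it at any given set of value at most $V$. Their constants $\beta$ may be negative, which does not matter to an exact solver. A max-sum solution determines $OPT$ within a factor $w_1/w_n$, so $O(\log(2w_1/w_n))$ values of $V$ suffice.

It remains to bound $\kappa$. If $u_b\le(1+\sqrt\delta)u_{a+1}$ and $U(a)\ge(1-\sqrt\delta)U(b)$, then

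$$g(I)\le h\sqrt\delta\,u_{a+1}\le\sqrt\delta\,\big(U(b)-U(a)\big)/2<\delta\,U(b).$$

An interval of bend at least $\delta$ must therefore violate one of these two conditions. As in Proposition 1, this gives $\kappa(\varepsilon)=O(\log(nw_1/w_n)/\sqrt\varepsilon)$. ∎

Unlike in minimization, the restriction on the weights is essential.

*Theorem 5:* Let $w_k=2^{-k}$. For every fixed $\gamma>0$, it is NP-hard to approximate maximum OWA assignment within $n^{1-\gamma}$, with $n$ agents and nonnegative integer utilities of $O(n)$ bits. A factor $n$ is achievable in polynomial time for all weights.

*Proof:* For the upper bound, take each utility value as a threshold. Compute a maximum matching among the pairs that reach it, and complete the matching arbitrarily. For each $k$, one of these assignments maximizes the $k$th smallest utility. The best of them is thus within a factor $n$ of optimal.

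For hardness, assume $\gamma<1$. We use Zuckerman's theorem [17]: for every $\gamma'>0$, it is NP-hard to approximate the clique number $\omega$ of a graph with $q$ vertices within $q^{1-\gamma'}$.

*1) Conjunctions.* Introduce a Boolean variable for each vertex. With a vertex, associate the conjunction saying that its variable is 1 and that the variables of all other vertices not adjacent to it are 0. The largest number of these conjunctions that can hold together is $\omega$.

Let $\tau=\lceil8/\gamma\rceil$. For each ordered $\tau$-tuple of vertices, combine the $\tau$ conjunctions into one, and discard it if it is contradictory. This leaves a list of $K$ conjunctions, where $q\le K\le q^\tau$, each with between 1 and $q$ literals. The largest number that can hold together is $\omega^\tau$.

*2) A path for each variable.* We grow a path on the integers, starting from the vertex 0. The edge $\{i,i+1\}$ has *parity* $i\bmod2$. Go through $k=1,\dots,K$. If conjunction $k$ requires the variable to be 0, extend the path by two edges to the right. If it requires 1, extend it by two edges to the left. In both cases, the inner new edge has *level* $k$ and the outer one has level $k+1$.

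The edges of level at most $k$ form a subpath. If the variable does not occur in conjunction $k$, this subpath has an even number of edges, and each parity class is a maximum matching. Otherwise it has an odd number of edges, and its only maximum matching is the class whose parity is the required value. This matching joins 0 to $1$ if that value is 0, and to $-1$ if it is 1.

*3) The instance.* Take $D=2\lceil\log K\rceil$ copies of each path. Even vertices are agents and odd vertices are objects, with one dummy object per copy. Then $K\le n\le Dq(K+1)\le q^{\tau+2}$ for large $q$.

Let $G_k$ consist of all edges of level at most $k$, and let $\nu_k\ge1$ be its matching number. Give an edge of level $k$ the utility $\sum_{i=k}^K2^{n-\nu_i}$, and give all other pairs utility 0. Since $U(N)=2^{-n}(2^N-1)$, an assignment $S$ has value

$$\sum_{k=1}^K2^{-\nu_k}\big(2^{|S\cap G_k|}-1\big).\tag{9}$$

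*4) Its optimum.* Given a truth assignment, choose the corresponding parity class in every copy and complete the matching. Each satisfied conjunction $k$ has $|S\cap G_k|=\nu_k$ and contributes at least $1/2$ to (9). Hence $OPT\ge\omega^\tau/2$.

Conversely, given $S$, set a variable to 1 if more than half of its copies match 0 to $-1$, and to 0 otherwise. Suppose that $\nu_k-|S\cap G_k|<D/2$. Then, for every variable, $S\cap G_k$ is a maximum matching in more than half of the copies. So conjunction $k$ is satisfied. There are at most $\omega^\tau$ such indices $k$, and each contributes at most 1 to (9). Every other index contributes at most $2^{-D/2}\le1/K$. Hence $OPT\le\omega^\tau+1\le2\omega^\tau$.

An $n^{1-\gamma}$-approximation would thus determine $\omega$ within a factor $(4n^{1-\gamma})^{1/\tau}$. For large $q$, this is at most $q^{1-\gamma/2}$. ∎

## VI. Conclusion

For elementwise minimization problems, the bending number of the weights determines how many min-sum problems are needed to approximate the fair problem. This holds up to constants in the exponent, polynomial factors and a rescaling of the accuracy. Under Gap-ETH, the structure of shortest path and assignment does not allow a better worst-case exponent. The approximation scheme does not extend to general cost matrices in the black-box model, nor, unless P = NP, to maximization with arbitrary weights.

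The constants in Algorithm 1 are large, and we make no claim about its practical speed. A natural next step is to test a heuristic that searches among the same surrogates without enumerating them.

## References

[1] Egon Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[2] Dimitris Bertsimas and Melvyn Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[3] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3):295–317, 1967.

[4] Jarosław Byrka, Krzysztof Sornat, and Joachim Spoerhase. Constant-factor approximation for ordered $k$-median. In *Proceedings of STOC*, 2018.

[5] Deeparnab Chakrabarty and Chaitanya Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of STOC*, 2019. arXiv:1811.05022.

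[6] André Chassein and Marc Goerigk. Alternative formulations for the ordered weighted averaging objective. *Information Processing Letters*, 115(6–8):604–608, 2015.

[7] Irit Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

[8] Volker Kaibel and Stefan Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.

[9] Adam Kasperski and Paweł Zieliński. Combinatorial optimization problems with uncertain costs and the OWA criterion. *Theoretical Computer Science*, 565:102–112, 2015.

[10] Julien Lesca, Michel Minoux, and Patrice Perny. The fair OWA one-to-one assignment problem: NP-hardness and polynomial time special cases. *Algorithmica*, 81:98–123, 2019.

[11] Pasin Manurangsi and Prasad Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*, 2017.

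[12] Viet Hung Nguyen and Paul Weng. An efficient primal-dual algorithm for fair combinatorial optimization problems. In *Proceedings of COCOA*, pages 324–339, 2017.

[13] Włodzimierz Ogryczak and Tomasz Śliwiński. On solving linear programs with the ordered weighted averaging objective. *European Journal of Operational Research*, 148(1):80–91, 2003.

[14] Christos H. Papadimitriou and Mihalis Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

[15] Abraham P. Punnen and Y. P. Aneja. On $k$-sum optimization. *Operations Research Letters*, 18(5):233–236, 1996.

[16] Thi Quynh Trang Vo, Mourad Baiou, Viet Hung Nguyen, and Paul Weng. A comparative study of linearization methods for Ordered Weighted Average.

[17] David Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
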